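\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Sample Complexity Bounds for Reinforcement Learning\\
with Linearly Combined Model Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

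\begin{abstract}
An agent with several imperfect simulators can model its environment as a mixture of them, with weights that depend on state-action features. For $K$ simulators, $d$ features and horizon $H$, \citet{modi} learn an $\epsilon$-optimal policy from $\tO(d^3K^2H^2/\epsilon^2)$ episodes. Later work on linear mixture MDPs gives $\tO(d^2K^2/\epsilon^2)$, which is optimal for generic mixtures with $dK$ parameters. We show that ensembles are easier than generic mixtures: $\tO(dK(d+K)/\epsilon^2+d^2K^2/\epsilon)$ episodes suffice, with only logarithmic dependence on $H$ and with the same order of tolerance to approximation error as in \citet{modi}. We prove a lower bound that matches this up to logarithmic factors whenever $\epsilon\le 1/(16\min\{d,K\})$. When the features form a partition, we obtain the minimax rate $\widetilde\Theta(dK^2/\epsilon^2)$ for all $\epsilon\le 1/16$.
\end{abstract}

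\section{INTRODUCTION}

Policies for physical systems are often trained in simulation, because real experience is expensive. A single simulator is rarely accurate everywhere, but one may have several whose strengths lie in different parts of the state space. \citet{modi} proposed to combine $K$ such \emph{base models}, using weights that are an unknown linear function of $d$ known features. They proved that this combination can be learned with a number of real episodes that does not depend on the number of states or actions.

Their model has since been absorbed into the theory of linear mixture MDPs. In that theory the optimal sample complexity is the square of the number of parameters divided by $\epsilon^2$ \citep{zhougu,zzg}, which here is $d^2K^2/\epsilon^2$. The reduction, however, forgets that the parameters form a $K\times d$ matrix. \emph{Is an ensemble of simulators easier to calibrate than a generic linear model of the same size?}

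We show that it is, by a factor of $\min\{d,K\}$ at high accuracy (Table~\ref{tab}). Every one-step prediction of the ensemble is a rank-one measurement of the parameter matrix, and rank-one matrices have only about $d+K$ degrees of freedom. Our algorithm estimates the matrix well in these directions, while exploring an unknown and possibly misspecified MDP. The learned model predicts the whole trajectory distribution of every policy. We also obtain an improved regret bound, and lower bounds for both the statistical error and the approximation error.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & General features & Partitions\\
\midrule
\citet{modi} & $d^3K^2H^2/\epsilon^2$ & $d^3K^2H^2/\epsilon^2$\\
\citet{zhougu,zzg} & $d^2K^2/\epsilon^2$ & $d^2K^2/\epsilon^2$\\
Upper bound (Theorem~\ref{thm:main}) & $dK(d+K)/\epsilon^2+d^2K^2/\epsilon$ & $dK^2/\epsilon^2$\\
Lower bound (Theorem~\ref{thm:lower}) & $dK(d+K)/\epsilon^2$ & $dK^2/\epsilon^2$\\
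\bottomrule
\end{tabular}
\caption{Number of episodes, up to logarithmic factors, when the total reward lies in $[0,1]$. The lower bounds hold for $\epsilon\le1/(16\min\{d,K\})$ and $\epsilon\le 1/16$, respectively.}
\label{tab}
\end{table}

\paragraph{Outline.} Section~\ref{sec:setting} defines the problem and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:alg} gives the algorithm and its guarantees, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} states what remains open. The main theorem is proved in the appendix.

\section{SETTING AND NOTATION}\label{sec:setting}

An episodic MDP is a tuple $(\mathcal S,\mathcal A,P,R,H,P_1)$. The first state is drawn from $P_1$. At each of $H$ steps the agent picks an action $a$ in its state $s$. A reward $r\sim R(\cdot|s,a)$ in $[0,1]$ and a next state $s'\sim P(\cdot|s,a)$ are then drawn independently. A policy is a map $\pi:\mathcal S\times[H]\to\mathcal A$. We write $M^*$ for the true environment, $v^\pi$ for the expected total reward of $\pi$ in $M^*$, and $v^*=\max_\pi v^\pi$. As in \citet{modi}, the total reward lies in $[0,1]$ almost surely in every MDP considered. To avoid questions of measurability, we take the sets of states, actions and reward values to be finite. No upper bound depends on their sizes.

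The agent knows $K\ge2$ base models $(P^k,R^k)$, which share $\mathcal S,\mathcal A,H,P_1$ with $M^*$. It also knows a feature map $\phi$ from $\mathcal S\times\mathcal A$ to the probability simplex in $\R^d$.

\begin{definition}[Linearly combined ensemble; \citealp{modi}]
Let $\W$ be the set of nonnegative $K\times d$ matrices whose columns sum to one. For $W\in\W$, the model $M(W)$ has
\[
P^W(\cdot|s,a)=\sum_{k}[W\phi(s,a)]_kP^k(\cdot|s,a),\qquad
R^W(\cdot|s,a)=\sum_{k}[W\phi(s,a)]_kR^k(\cdot|s,a).
\]
\end{definition}

The approximation error of the ensemble is
\[
\theta=\min_{W\in\W}\max_{s,a}\Big(\|P^*(\cdot|s,a)-P^W(\cdot|s,a)\|_1+\|R^*(\cdot|s,a)-R^W(\cdot|s,a)\|_1\Big),
\]
and $W^*$ denotes a minimizer. One extra parameter lets us treat general features and partitions together.

\begin{definition}[Block size]
The map $\phi$ has block size $b$ if $[d]$ can be split into groups of at most $b$ coordinates so that every $\phi(s,a)$ is supported in a single group. A \emph{block} $\Ec$ is the space of $K\times d$ matrices supported on the columns of one group.
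\end{definition}

\begin{example}[General features]
Every feature map has block size $b=d$.
\end{example}

\begin{example}[Partitions]
If $\phi(s,a)$ is the indicator vector of the cell containing $(s,a)$ in a partition of $\mathcal S\times\mathcal A$, then $b=1$.
\end{example}

\paragraph{Goal.} With probability $1-\delta$, and from as few episodes as possible, we want a policy with $v^\pi\ge v^*-\epsilon-O(\sqrt{dK}H\theta)$. This is the guarantee of \citet{modi}, whose last term is $(3\sqrt{dK}+2)H\theta$.

\paragraph{Further notation.} Put $D=dK$ and $J=2H$. We identify $K\times d$ matrices with vectors in $\R^D$. We write $\|x\|_\Lambda^2=x^\top\Lambda x$, and $x_\Ec$ for the projection of $x$ on a block. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, $\tO(\cdot)$ also hides logarithmic factors, and $a\wedge a'=\min\{a,a'\}$.

We view an episode as $J$ successive draws. A \emph{site} $c$ is a pair $(s,a)$ together with a label, ``reward'' or ``transition''. The law of the outcome at $c$ is $Q^k_c$ in base model $k$, $Q^W_c$ in $M(W)$, and $Q^*_c$ in $M^*$. We write $Qg$ for the mean of $g$ under $Q$. Draw $j$ has site $c_j$ and outcome $o_j$, and $\Hc_j=(s_1,o_1,\dots,o_j)$. Under a fixed policy, $\Hc_{j-1}$ determines $c_j$. Expectations under $\pi$ in $M(W)$ and in $M^*$ are $\E^\pi_W$ and $\E^\pi_*$.

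\section{RELATED WORK}\label{sec:related}

\paragraph{Linear mixture MDPs.} An ensemble is a linear mixture MDP of dimension $D=dK$. Value-targeted regression \citep{ayoub} and its variance-weighted form \citep{zgs} give regret linear in $D$. \citet{zyjd} removed the polynomial dependence on $H$, and \citet{kim} sharpened their bound. \citet{zhougu} obtain regret $\tO(D\sqrt N+D^2)$ over $N$ episodes with an efficient algorithm, and \citet{zhao} give a variance-dependent refinement. \citet{zzg} prove that the reward-free sample complexity is $\widetilde\Theta(D^2/\epsilon^2)$. These are the best bounds we know of that apply to ensembles. They are stated for known rewards and $\theta=0$. The accompanying lower bounds concern generic mixtures, so they do not conflict with our result.

\paragraph{Bilinear bandits.} The closest idea to ours is due to \citet{jang}. They cover the rank-one matrices by a net and obtain regret $\tO(\sqrt{d_1d_2(d_1+d_2)N})$ for bandits with a $d_1\times d_2$ parameter matrix. A union bound over such a net needs measurements chosen independently of the noise, as in \citet{auer}. With adaptive measurements, least squares can lose a factor of the dimension even in one direction \citep{lattimore}. In an MDP the agent has to learn which measurements it can reach, and each outcome determines the next measurement. Our contribution is to obtain the rank-one saving in spite of this, and without a polynomial loss in $H$.

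\paragraph{Exploration and weighting.} We borrow several devices. Optimism over a version space follows \citet{modi}. Choosing the regression target of largest uncertainty follows \citet{zzg21}. Our weights combine variance and uncertainty as in \citet{zhougu}. Rerunning exploration policies to reproduce their covariance appears in online experiment design \citep{wagenmaker}. Discounted Gram matrices are used by \citet{russac} for nonstationary bandits; here they keep logarithms out of the approximation term. The last step of the analysis adapts the proof of Fefferman's martingale inequality in \citet{garsia}.

\paragraph{Lower bounds.} Theorem~\ref{thm:lower} embeds copies of the standard hypercube bandit \citep[Chapter~24]{ls} in an ensemble. Proposition~\ref{prop:approx} is a product version of the construction with nearly orthogonal features of \citet{du}; see also \citet{lsw}.

\section{ALGORITHM AND MAIN RESULTS}\label{sec:alg}

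We first explain the idea, then define the algorithm and state its guarantees. A \emph{discriminator} is a function $g$ from outcomes to $[-1,1]$. Its predicted mean is linear in $W$:
\begin{equation}\label{eq:linear}
Q^W_cg=\ip{W}{x(c,g)},\qquad x(c,g)=(Q^1_cg,\dots,Q^K_cg)^\top\phi(s,a)^\top .
\end{equation}
The matrix $x(c,g)$ has rank at most one and lies in one block.

Suppose that $b=d$ and that $n$ episodes of exploration produce a Gram matrix $\Lambda$. A confidence ellipsoid bounds the error in direction $x$ by about $\sqrt{dK}\,\|x\|_{\Lambda^{-1}}$, which leads to a value error of $dK/\sqrt n$. We want to replace the multiplier $\sqrt{dK}$ by $\sqrt{d+K}$ in rank-one directions. We do so in three stages.

The \emph{coarse stage} learns a version space whose models agree on all probabilities up to a constant factor and an additive $O(\epsilon)$. It pays for the full ellipsoid, but its cost grows only as $1/\epsilon$. This is enough to bound variances and to locate informative policies. The \emph{design stage} uses the version space to find a list of informative experiments. The \emph{replay stage} runs this list once more. The new episodes are independent, so their Gram matrix concentrates around a fixed matrix, and a union bound over rank-one directions becomes valid.

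\paragraph{Parameters.} Let $L=\log(20dKH/(\epsilon\delta))$ and $\beta^2=C_0bKL$, where $C_0$ is a large absolute constant. The first two stages use
\[
\text{coarse: }\ \kappa=\epsilon,\ \ \alpha^2=\epsilon\beta^2;
\qquad\qquad
\text{design: }\ \kappa=1,\ \ \alpha^2=(b+K)L+\epsilon\beta^2 .
\]
In each of them we set
\[
n=D\alpha^2/\epsilon^2,\qquad \gamma=e^{-1/n},\qquad B=1+nKJ^2/\kappa,\qquad T=\lceil n\log B\rceil .
\]
The replay stage keeps the parameters of the design stage.

\paragraph{Experiments.} Iteration $t$ of a stage has a version space $\W_t$ and a matrix $\Lambda_t$. Define
\begin{equation}\label{eq:weights}
\begin{gathered}
m_t(c,g)=\max_{W\in\W_t}Q^W_cg^2+\frac{\kappa}{J},\qquad
\sigma_t^2(c,g)=m_t(c,g)+\beta\|x(c,g)\|_{\Lambda_t^{-1}},\\
u_t(c)=\max_g\ \|x(c,g)\|^2_{\Lambda_t^{-1}}\big/\sigma_t^2(c,g).
\end{gathered}
\end{equation}
Let $g_{t,c}$ be a discriminator attaining the last maximum. Along a trajectory, put $U_j=\sum_{i\le j}u_t(c_i)$ and $\bar U_j=U_j\wedge\beta^{-2}$. The \emph{exploration score} of the trajectory is
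\begin{equation}\label{eq:score}
G_t=1\wedge\big(\alpha\sqrt{U_J}+\beta^2U_J\big).
\end{equation}
Choose $\rho_j\in[0,1]$ with $\rho_j^2u_t(c_j)=\bar U_j-\bar U_{j-1}$, taking $\rho_j=0$ if $u_t(c_j)=0$. \emph{Experiment $t$} runs a policy $\pi_t$ for one episode and records, with $g=g_{t,c_j}$ at draw $j$,
\begin{equation}\label{eq:data}
x_{tj}=\frac{\rho_j\,x(c_j,g)}{\sigma_t(c_j,g)},\qquad
y_{tj}=\frac{\rho_j\,g(o_j)}{\sigma_t(c_j,g)},\qquad
A_t=\sum_{j\le J}x_{tj}x_{tj}^\top .
\end{equation}
We abbreviate the discounted sum $\sum_{i<t}\sum_{j\le J}\gamma^{t-i}a_{ij}$ by $\sum^{(t)}a_{ij}$. The loss in block $\Ec$ is
\[
\Lc_t^\Ec(W)=\sum\nolimits^{(t)}\mathbf 1\{x_{ij}\in\Ec\}\,(y_{ij}-\ip{W}{x_{ij}})^2 .
\]
Let $\mathcal Z$ be the set of rank-one matrices that lie in a single block. The algorithm takes a nonempty set $\Pi$ of policies as input. For PAC learning, $\Pi$ is the set of all policies.

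\begin{algorithm}[ht]
\caption{One exploration stage}\label{alg:stage}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a set $\W_0\subseteq\W$ and the type of the stage
\FOR{$t=1,\dots,T$}
\STATE $\Lambda_t\gets I+\sum_{i<t}\gamma^{t-i}A_i$
\STATE Coarse: $\W_t\gets\{W\in\W_{t-1}:\Lc^\Ec_t(W)\le\min_{\W_{t-1}}\Lc^\Ec_t+\beta^2/4\text{ for every block }\Ec\}$
\STATE Design: $\W_t\gets\W_0$
\STATE Let $(W_t,\pi_t)$ attain $\omega_t=\max_{W\in\W_t,\,\pi\in\Pi}\E^\pi_WG_t$
\STATE Run experiment $t$ in $M^*$ and record \eqref{eq:data}
\ENDFOR
\STATE Select an iteration $t$ with the smallest $\omega_t$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Learning an ensemble by design and replay}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} base models, $\phi$, $\Pi$, $\epsilon$, $\delta$
\STATE Run the coarse stage from $\W$. Let $\Cc$ be the version space of the selected iteration.
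\STATE Run the design stage from $\Cc$, on new data. Let $t$ be the selected iteration and $\Lambda=\Lambda_t$.
\STATE Run each design experiment $i<t$ again, with the same $(\pi_i,\Lambda_i,\Cc)$, and record $x'_{ij},y'_{ij},A_i'$.
\STATE $\Lambda'\gets I+\sum_{i<t}\gamma^{t-i}A'_i$ \ and \ $\widetilde W\gets(\Lambda')^{-1}\sum^{(t)}x'_{ij}y'_{ij}$
\STATE Return a matrix $\widehat W\in\Cc$ that minimizes $\sup_{z\in\mathcal Z}|\ip{\widehat W-\widetilde W}{z}|/\|z\|_{\Lambda^{-1}}$.
\end{algorithmic}
\end{algorithm}

Every version space is a nonempty compact product over the blocks, so all steps are well defined. All Gram matrices are block diagonal.

\begin{theorem}[Guarantee for Algorithm~\ref{alg:main}]\label{thm:main}
There are absolute constants $C_0,C\ge1$ for which the following holds. Let $\phi$ have block size $b$, let $\epsilon,\delta\in(0,1/2]$, and suppose that $\epsilon\ge64\sqrt{dK}H\theta$. Algorithm~\ref{alg:main} runs only policies in $\Pi$ and uses at most
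\[
C\left(\frac{dK(b+K)}{\epsilon^2}+\frac{bdK^2}{\epsilon}\right)L\,\log\frac{dKHL}{\epsilon}
\]
episodes. With probability at least $1-\delta$, we have $|\E^\pi_*F-\E^\pi_{\widehat W}F|\le C\epsilon$ for every $\pi\in\Pi$ and every function $F$ from trajectories to $[0,1]$.
\end{theorem}

To reach a target accuracy $\epsilon\in(0,1)$, run the algorithm with accuracy $\max\{\epsilon/(2C),\,64\sqrt{dK}H\theta\}$ and return an optimal policy of $M(\widehat W)$. If this accuracy exceeds $1/2$, any policy meets the goal. Here $\theta$ is given, as it is in \citet{modi}. Taking $F$ to be the total reward yields the next two corollaries.

\begin{corollary}[Sample complexity for general features]
For every feature map,
\[
\tO\left(\frac{dK(d+K)}{\epsilon^2}+\frac{d^2K^2}{\epsilon}\right)
\]
episodes suffice to find, with probability $1-\delta$, a policy with $v^\pi\ge v^*-\epsilon-128C\sqrt{dK}H\theta$.
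\end{corollary}

\begin{corollary}[Sample complexity for partitions]
If $\phi$ is a partition, $\tO(dK^2/\epsilon^2)$ episodes suffice for the same guarantee.
\end{corollary}

Since the algorithm stays within $\Pi$, it can also be used inside standard phased elimination.

\begin{corollary}[Regret]\label{cor:regret}
If $\theta=0$, there is an algorithm whose policies $\pi^1,\dots,\pi^N$ satisfy, with probability $1-\delta$,
\[
\sum_{l\le N}(v^*-v^{\pi^l})=\tO\big(\sqrt{dK(b+K)N}+bdK^2\big).
\]
\end{corollary}
\begin{proof}
Let $\Pi_1$ contain all policies. Phase $i$ runs Algorithm~\ref{alg:main} on $\Pi_i$ with accuracy $2^{-i}$ and confidence $\delta/(2i^2)$. The set $\Pi_{i+1}$ keeps the policies whose value in the learned model is within $2C2^{-i}$ of the best in $\Pi_i$. With probability $1-\delta$ every phase succeeds. An optimal policy then always survives, and every policy in $\Pi_{i+1}$ is $4C2^{-i}$-optimal. Phase $i$ therefore has regret $\tO(2^idK(b+K)+bdK^2)$. A completed phase $i$ has at least $4^idK(b+K)$ episodes. So every phase that starts has $2^i\le2+2\sqrt{N/(dK(b+K))}$. Sum over these phases and use $b+K\le2bK$.
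\end{proof}

\paragraph{Comparison to earlier bounds.} Up to logarithms, we improve on $d^2K^2/\epsilon^2$ by a factor of order $\min\{d,K,1/\epsilon\}$ for general features, and by a factor $d$ for partitions. For $b=d$, Corollary~\ref{cor:regret} improves the leading term of the regret $\tO(dK\sqrt N+d^2K^2)$ of \citet{zhougu} by a factor of order $\sqrt{\min\{d,K\}}$, with the same second term. Our approximation term has the same order as that of \citet{modi}, with no logarithmic factor, but its constant is larger.

\paragraph{Computational characteristics.} Our guarantee is statistical only. Like the algorithm of \citet{modi}, ours needs optimistic planning over a version space, here for an objective that is not additive over time. It also needs to maximize over discriminators and rank-one directions. We do not know how to perform these steps efficiently, whereas the algorithm of \citet{zhougu} is efficient.

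\section{LOWER BOUNDS}\label{sec:lower}

We first show that the leading term of Theorem~\ref{thm:main} is necessary.

\begin{theorem}\label{thm:lower}
Let $K\ge2$, $1\le b\le d$, $H\ge1$ and $0<\epsilon\le1/(16\min\{b,K\})$. There are base models and a feature map of block size $b$ with the following property. Suppose an algorithm uses at most $N$ episodes and, in every $M(W)$, returns an $\epsilon$-optimal policy with probability at least $3/4$. Then $N=\Omega(dK(b+K)/\epsilon^2)$.
\end{theorem}
\begin{proof}
Put $\mu=4\epsilon\le1/4$. Consider the following family, indexed by $Y\in\{\pm1\}^{m\times q}$. The first state $i$ is uniform on a set of size $m$. The action is $a\in\{\pm1\}^q$, and the reward is Bernoulli with mean
\begin{equation}\label{eq:cube}
\frac12+\frac{\mu}{q}\sum_{l\le q}a_lY_{il}.
\end{equation}
The process then moves to an absorbing state with no reward. A policy is a sign matrix, and its loss is $2\mu$ times the fraction of entries on which it differs from $Y$.

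Suppose that $N\le mq^2/(200\mu^2)$. All means lie in $[1/4,3/4]$. By the chain rule, the laws of the data under two matrices that differ in one entry have KL divergence at most $\frac Nm\cdot\frac{16}{3}(2\mu/q)^2\le\frac18$. By Pinsker's inequality, their total variation distance is at most $1/4$. For uniform $Y$, the expected fraction of wrong entries is thus at least $3/8$. An $\epsilon$-optimal policy has a fraction at most $1/8$, so a successful algorithm has expected fraction at most $\frac34\cdot\frac18+\frac14<\frac38$. This contradiction gives $N>mq^2/(3200\epsilon^2)$.

It remains to realize \eqref{eq:cube} by an ensemble. Leftover base models get weight zero, and leftover feature coordinates are unused.

\emph{Case $b\le K$.} Take $m=d$ and $q=\lfloor K/2\rfloor$, and let $\phi(i,a)$ be the $i$th basis vector. Base model $(l,\pm)$ pays $(1\pm a_l)/2$. The weights $W_{(l,\pm),i}=(1\pm2\mu Y_{il})/(2q)$ give \eqref{eq:cube}. Here $mq^2\ge dK^2/9$.

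\emph{Case $b>K$.} Take $p=\lfloor K/2\rfloor$ and $q=\lfloor b/2\rfloor$. The first states are the pairs $(f,k)$ with $f\le\lfloor d/b\rfloor$ and $k\le p$. Group $f$ has the $2q$ feature coordinates $(f,l,\pm1)$, and $\phi((f,k),a)$ is uniform on $\{(f,l,a_l):l\le q\}$. Base model $(k,\pm)$ pays $(1\pm1)/2$ in the states $(\cdot,k)$ and pays a fair coin in the other first states. Set
\[
W_{(k,\pm),(f,l,s)}=\frac{1\pm2\mu p\,s\,Y_{(f,k),l}}{2p},\qquad s\in\{\pm1\}.
\]
Since $\mu\le1/(4K)$, this matrix lies in $\W$. The mean reward at $((f,k),a)$ is the average over $l$ of $\frac{p-1}{2p}+W_{(k,+),(f,l,a_l)}$, which equals \eqref{eq:cube}. Here $mq^2\ge dKb/54$.
\end{proof}

In this range of $\epsilon$, the second term of Theorem~\ref{thm:main} is at most the first. The two theorems therefore match up to logarithms. The rank-one structure does not bring a similar gain in the approximation term.

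\begin{proposition}\label{prop:approx}
Let $d,K,H,m\ge2$ and $\lambda\in(0,1/2]$, and put $\bar\theta=18\lambda\log m/(\sqrt{dK}H)$. There are an ensemble and $m$ environments, each with $\theta\le\bar\theta$, with the following property. Any algorithm that uses at most $m/(2H)-1$ episodes returns, in one of them and with probability at least $1/2$, a policy with
\[
v^*-v^\pi\ \ge\ \frac{\lambda}{8}\ =\ \frac{\sqrt{dK}H\bar\theta}{144\log m}.
\]
\end{proposition}
\begin{proof}
There are $m$ actions. The process stays in its first state until an action succeeds. It then moves to a state that pays $1$, and from there to an absorbing state. In environment $a^*$, action $a^*$ succeeds with probability $\lambda/H$, and every other action with probability $\lambda/(2H)$.

Let $p=\lfloor K/2\rfloor$ and $q=\lfloor d/2\rfloor$. By Hoeffding's inequality and a union bound, there are vectors $X_a\in\{\pm1\}^p$ and $Y_a\in\{\pm1\}^q$ with $|\ip{X_a}{X_{a'}}|\le\sqrt{6p\log m}$ and $|\ip{Y_a}{Y_{a'}}|\le\sqrt{6q\log m}$ for all $a\ne a'$. In base model $(k,\pm1)$, let action $a$ succeed with probability $\lambda(1\pm X_{ak})/(2H)$. Let its feature vector be uniform on $\{(l,Y_{al}):l\le q\}$. Let column $(l,s)$ of $W$ be uniform on the rows $\{(k,sY_{a^*l}X_{a^*k}):k\le p\}$. In $M(W)$, action $a$ then succeeds with probability
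\[
\frac{\lambda}{2H}\Big(1+\frac{\ip{X_a}{X_{a^*}}\ip{Y_a}{Y_{a^*}}}{pq}\Big).
\]
Hence $\theta\le6\lambda\log m/(H\sqrt{pq})\le\bar\theta$.

Put $x=\lambda(H-1)/H\in[\lambda/2,1/2]$. Then $v^*\ge1-e^{-x}\ge3x/4$, while a policy that never plays $a^*$ in the first state has value at most $x/2$. Until it plays $a^*$ there, the algorithm behaves as in the environment where every action succeeds with probability $\lambda/(2H)$. In that environment, its episodes and its output together use at most $m/2$ actions in the first state. A uniformly random $a^*$ is missed with probability at least $1/2$.
\end{proof}

\paragraph{Discussion.} Taking $m$ polynomially large shows that no algorithm with polynomial sample complexity can improve the term $\sqrt{dK}H\theta$ by more than a logarithmic factor. Theorem~\ref{thm:lower} also applies to an algorithm that returns a uniformly random one of the policies it has played. By Markov's inequality, the worst-case expected regret is therefore $\Omega(\sqrt{dK(b+K)N})$ once $N\ge dK(b+K)\min\{b,K\}^2$. This matches Corollary~\ref{cor:regret}.

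\section{CONCLUSION}\label{sec:conc}

We determined the minimax sample complexity of linearly combined ensembles, up to logarithms, for partitions and for general features with $\epsilon\le1/(16\min\{d,K\})$. For general features and larger $\epsilon$, we do not know whether the term $d^2K^2/\epsilon$ is necessary. In particular, at constant $\epsilon$ our bound for general features only matches the known one. Attaining the new rates with an efficient algorithm is also open.

\begin{thebibliography}{99}\small
\bibitem[Auer(2002)]{auer} P.~Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 2002.
\bibitem[Ayoub et~al.(2020)]{ayoub} A.~Ayoub, Z.~Jia, C.~Szepesv\'ari, M.~Wang, and L.~Yang. Model-based reinforcement learning with value-targeted regression. \emph{ICML}, 2020.
\bibitem[Du et~al.(2020)]{du} S.~Du, S.~Kakade, R.~Wang, and L.~Yang. Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}, 2020.
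\bibitem[Freedman(1975)]{freedman} D.~Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 1975.
\bibitem[Garsia(1973)]{garsia} A.~Garsia. \emph{Martingale Inequalities: Seminar Notes on Recent Progress}. Benjamin, 1973.
\bibitem[Jang et~al.(2021)]{jang} K.~Jang, K.-S.~Jun, S.-Y.~Yun, and W.~Kang. Improved regret bounds of bilinear bandits using action space analysis. \emph{ICML}, 2021.
\bibitem[Kim et~al.(2022)]{kim} Y.~Kim, I.~Yang, and K.-S.~Jun. Improved regret analysis for variance-adaptive linear bandits and horizon-free linear mixture MDPs. \emph{NeurIPS}, 2022.
\bibitem[Lattimore(2023)]{lattimore} T.~Lattimore. A lower bound for linear and kernel regression with adaptive covariates. \emph{COLT}, 2023.
\bibitem[Lattimore and Szepesv\'ari(2020)]{ls} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Lattimore et~al.(2020)]{lsw} T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
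\bibitem[Modi et~al.(2020)]{modi} A.~Modi, N.~Jiang, A.~Tewari, and S.~Singh. Sample complexity of reinforcement learning using linearly combined model ensembles. \emph{AISTATS}, 2020. arXiv:1910.10597.
\bibitem[Russac et~al.(2019)]{russac} Y.~Russac, C.~Vernade, and O.~Capp\'e. Weighted linear bandits for non-stationary environments. \emph{NeurIPS}, 2019.
\bibitem[Tropp(2012)]{tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 2012.
\bibitem[Wagenmaker and Jamieson(2022)]{wagenmaker} A.~Wagenmaker and K.~Jamieson. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. \emph{NeurIPS}, 2022.
\bibitem[J.~Zhang et~al.(2023)]{zzg} J.~Zhang, W.~Zhang, and Q.~Gu. Optimal horizon-free reward-free exploration for linear mixture MDPs. \emph{ICML}, 2023. arXiv:2303.10165.
\bibitem[W.~Zhang et~al.(2021)]{zzg21} W.~Zhang, D.~Zhou, and Q.~Gu. Reward-free model-based reinforcement learning with linear function approximation. \emph{NeurIPS}, 2021.
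\bibitem[Z.~Zhang et~al.(2021)]{zyjd} Z.~Zhang, J.~Yang, X.~Ji, and S.~Du. Improved variance-aware confidence sets for linear bandits and linear mixture MDP. \emph{NeurIPS}, 2021.
\bibitem[Zhao et~al.(2023)]{zhao} H.~Zhao, J.~He, D.~Zhou, T.~Zhang, and Q.~Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. \emph{COLT}, 2023.
\bibitem[Zhou and Gu(2022)]{zhougu} D.~Zhou and Q.~Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. \emph{NeurIPS}, 2022. arXiv:2205.11507.
\bibitem[Zhou et~al.(2021)]{zgs} D.~Zhou, Q.~Gu, and C.~Szepesv\'ari. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. \emph{COLT}, 2021.
\end{thebibliography}

\appendix
\section{Proof of the main theorem}

Section~\ref{app:lemmas} analyzes the three stages in turn. Section~\ref{app:main} converts accuracy in rank-one directions into accuracy for whole trajectories.

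\paragraph{Standard tools.} We use the following facts.
\begin{itemize}
\item[(F)] Let $X$ be a finite sum of martingale differences bounded by $R$, and let $V$ be the sum of their conditional variances. Then $\Pr(|X|\ge a,\,V\le v)\le2\exp(-a^2/(2v+2Ra/3))$ \citep{freedman}.
\item[(M)] Let $X_i$ be independent, centered, symmetric $D\times D$ matrices with $\|X_i\|\le R$ and $\|\sum\E X_i^2\|\le v$. Then $\Pr(\|\sum X_i\|\ge a)\le2D\exp(-a^2/(2v+2Ra/3))$ \citep{tropp}.
\item[(C)] Let $Y_i\in[0,1]$ be a finite adapted sequence with conditional means $\bar Y_i$. Each of the inequalities $\sum Y_i\le2\sum\bar Y_i+a$ and $\sum\bar Y_i\le2\sum Y_i+2a$ fails with probability at most $e^{-a}$. This follows from Markov's inequality, since $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$.
\item[(N)] A Euclidean ball or sphere of radius $R$ in $\R^k$ has an $r$-net of size at most $(1+2R/r)^k$.
\end{itemize}

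\paragraph{Parameters.} For large $C_0$, both exploration stages satisfy
\begin{equation}\label{eq:params}
\epsilon\beta^2\le\alpha^2\le\beta^2,\qquad J\theta\le\epsilon\le\kappa,\qquad nJ^2\theta^2\le(\alpha/32)^2,\qquad\sum_{k\ge1}\gamma^k\le n .
\end{equation}
Also $\log(BT)=O(L+\log C_0)$. Hence a union of $\exp(O(bK\log(BT)))$ events, each of probability at most $2e^{-\beta^2/10^4}$, has probability at most $\delta/10$ when $C_0$ is large. Lemmas~\ref{lem:valid} and~\ref{lem:gram} use this, and we fix $C_0$ accordingly. Finally, coupling the draws one at a time gives
\begin{equation}\label{eq:couple}
|\E^\pi_*F-\E^\pi_{W^*}F|\le J\theta/2\le\epsilon\qquad\text{for all $\pi$ and all $F$ with values in $[0,1]$.}
\end{equation}

\subsection{Key lemmas}\label{app:lemmas}

We begin with the properties of the recorded data. They hold for the replayed data as well.

\begin{lemma}[Measurements]\label{lem:data}
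The vector $x_{tj}$ is determined before $o_j$ is drawn. We have $\operatorname{tr}(\Lambda_t^{-1}A_t)=\bar U_J$, and hence $A_t\preceq\beta^{-2}\Lambda_t$. Moreover $y_{tj}=\ip{W^*}{x_{tj}}+e_{tj}+\xi_{tj}$, where $\xi_{tj}$ is a martingale difference, and:
\begin{enumerate}
\item[(a)] $|\xi_{tj}|\,\|x_{tj}\|_{\Lambda_t^{-1}}\le2/\beta$. If $W^*\in\W_t$, the conditional variance of $\xi_{tj}$ is at most $1$.
\item[(b)] $I\preceq\Lambda_t\preceq BI$, \ $\sum^{(t)}\|x_{ij}\|_2|\xi_{ij}|\le2B$, \ and \ $\sum^{(t)}e_{ij}^2\le(\alpha/32)^2/\kappa$.
\item[(c)] $\|x(c,g)\|_{\Lambda_t^{-1}}\le\sqrt{u_t(c)\,m_t(c,g)}+\beta u_t(c)$ for every site $c$ and discriminator $g$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first two claims follow from the definitions, since $\|x_{tj}\|^2_{\Lambda_t^{-1}}=\rho_j^2u_t(c_j)$.

Write $c=c_j$, $g=g_{t,c}$ and $\sigma=\sigma_t(c,g)$. Set $e_{tj}=\rho_j(Q^*_cg-Q^{W^*}_cg)/\sigma$ and $\xi_{tj}=\rho_j(g(o_j)-Q^*_cg)/\sigma$. Then $|\xi_{tj}|\le2/\sigma$ and $\sigma^2\ge\beta\|x(c,g)\|_{\Lambda_t^{-1}}$, which gives the first part of (a). If $W^*\in\W_t$, then $Q^*_cg^2\le Q^{W^*}_cg^2+\theta\le\sigma^2$, which gives the second part.

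Since $\sigma^2\ge\kappa/J$, we have $\|x_{tj}\|_2^2\le KJ/\kappa$, $\xi_{tj}^2\le4J/\kappa$ and $e_{tj}^2\le\theta^2J/\kappa$. Together with \eqref{eq:params}, this gives (b).

For (c), the number $a=\|x(c,g)\|_{\Lambda_t^{-1}}$ satisfies $a^2\le u_t(c)(m_t(c,g)+\beta a)$ by \eqref{eq:weights}. Solve for $a$.
\end{proof}

The coarse stage keeps $W^*$ and confines each block of the version space to an ellipsoid.

\begin{lemma}[Validity of the version space]\label{lem:valid}
With probability at least $1-\delta/10$, the following holds at every iteration $t$ of the coarse stage:
\begin{equation}\label{eq:valid}
W^*\in\W_t,\qquad\|(W-W^*)_\Ec\|_{\Lambda_t}\le\beta\quad\text{for all $W\in\W_t$ and all blocks $\Ec$.}
\end{equation}
\end{lemma}
\begin{proof}
Note that $\|(W-W^*)_\Ec\|_2^2\le2b$ for $W\in\W$. In each block, fix a $(1/B)$-net of the ball of radius $\sqrt{2b}$. For a net point $\Delta'$ and $t\le T$, let
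\[
X_t(\Delta')=\sum\nolimits^{(t)}\chi_i\ip{\Delta'}{x_{ij}}\xi_{ij},\qquad
\chi_i=\mathbf 1\{W^*\in\W_i,\ \|\Delta'\|_{\Lambda_i}\le2\beta\}.
\]
The indicator $\chi_i$ is known before episode $i$. By Lemma~\ref{lem:data}(a), the summands are martingale differences bounded by $4$, and their conditional variances sum to at most $\|\Delta'\|_{\Lambda_t}^2$. By (F), the event that $|X_t(\Delta')|\ge\beta^2/32$ and $\|\Delta'\|_{\Lambda_t}\le2\beta$ has probability at most $2e^{-\beta^2/10^4}$. With probability $1-\delta/10$ none of these events occurs, which we now assume.

We argue by induction. For $t=1$, \eqref{eq:valid} holds because $\W_1=\W$ and $\Lambda_1=I$. Suppose it holds for all $i<t$. Let $W\in\W_{t-1}$ and $\Delta=(W-W^*)_\Ec$. The version spaces are nested, so $\|\Delta\|_{\Lambda_i}\le\beta$ for all $i<t$. Since $\Lambda_t\preceq\Lambda_{t-1}+A_{t-1}\preceq2\Lambda_{t-1}$, we also have $\|\Delta\|_{\Lambda_t}\le\sqrt2\beta$.

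The nearest net point $\Delta'$ has $\|\Delta-\Delta'\|_{\Lambda_i}\le1$ for all $i$. Thus $\chi_i=1$ for all $i<t$, and $\|\Delta'\|_{\Lambda_t}\le2\beta$. By Lemma~\ref{lem:data}(b), the Cauchy--Schwarz inequality and $\alpha^2/\kappa=\beta^2$,
\[
\Big|\sum\nolimits^{(t)}\ip{\Delta}{x_{ij}}\xi_{ij}\Big|\le\frac{\beta^2}{32}+2\le\frac{\beta^2}{16},\qquad
\Big|\sum\nolimits^{(t)}\ip{\Delta}{x_{ij}}e_{ij}\Big|\le\sqrt2\beta\cdot\frac{\beta}{32}\le\frac{\beta^2}{16}.
\]
Expanding the squares in the loss gives
\[
\Big|\Lc_t^\Ec(W)-\Lc_t^\Ec(W^*)-\sum\nolimits^{(t)}\ip{\Delta}{x_{ij}}^2\Big|\le\beta^2/4 .
\]
So $\Lc^\Ec_t(W^*)\le\Lc^\Ec_t(W)+\beta^2/4$ for all $W\in\W_{t-1}$, and $W^*\in\W_t$. If $W\in\W_t$, then $\Lc^\Ec_t(W)\le\Lc^\Ec_t(W^*)+\beta^2/4$, and therefore $\|\Delta\|^2_{\Lambda_t}\le2b+\beta^2/2\le\beta^2$.
\end{proof}

We next describe how much the surviving models can disagree at one site. Call a function $w\ge0$ on sites a \emph{width} for a set of matrices if, for all $W,W'$ in the set, all sites $c$ and all discriminators $g$,
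\begin{align}
Q^{W'}_cg^2&\le2Q^W_cg^2+\epsilon/J+8w(c),\label{eq:w1}\\
|Q^W_cg-Q^{W'}_cg|&\le\tfrac14\big(Q^W_cg^2+\epsilon/J\big)+11w(c).\label{eq:w2}
\end{align}

\begin{lemma}[Widths]\label{lem:width}
If \eqref{eq:valid} holds at iteration $t$ of the coarse stage, then $\beta^2u_t$ is a width for $\W_t$.
\end{lemma}
\begin{proof}
Write $w=\beta^2u_t(c)$ and $m=m_t(c,g)$, and recall that $\kappa=\epsilon$. By \eqref{eq:linear}, \eqref{eq:valid} and Lemma~\ref{lem:data}(c),
\begin{equation}\label{eq:diam}
|Q^W_cg-Q^{W'}_cg|\le2\sqrt{wm}+2w .
\end{equation}
The same bound holds for the discriminator $g^2$, because $m_t(c,g^2)\le m$. Maximizing over $W'$ and using $2\sqrt{wm}\le m/2+2w$ gives $m\le Q^W_cg^2+\epsilon/J+m/2+4w$. Hence $m\le2(Q^W_cg^2+\epsilon/J)+8w$, which implies \eqref{eq:w1}. For \eqref{eq:w2}, use $2\sqrt{wm}\le m/8+8w$ in \eqref{eq:diam} and insert this bound on $m$.
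\end{proof}

The next lemma passes from sites to trajectories without losing a factor of $H$. Let $w$ be a width for a set containing $W$ and $W'$. Fix a policy $\pi$ and a function $F$ from trajectories to $[0,1]$. Let $V_j(\Hc_j)$ be the mean of $F$ when the history $\Hc_j$ is continued under $\pi$ in $M(W')$. Given $\Hc_{j-1}$, the increment $g_j=V_j-V_{j-1}$ is a discriminator, as a function of $o_j$, and $Q^{W'}_{c_j}g_j=0$. Define
\begin{equation}\label{eq:mart}
\mu_j=Q^W_{c_j}g_j,\qquad q_j=Q^W_{c_j}g_j^2,\qquad S_j=\sum_{i\le j}w(c_i),\qquad\tau=\max\{0\le j\le J:S_j\le1\}.
\end{equation}
The event $\{j\le\tau\}$ is determined by $\Hc_{j-1}$.

\begin{lemma}[Change of model]\label{lem:change}
For every $i\le J$, we have $\E^\pi_W[\sum_{j=i}^\tau q_j\mid\Hc_{i-1}]\le47$. Moreover,
\[
\E^\pi_{W'}F\le2\,\E^\pi_WF+24\,\E^\pi_W[1\wedge S_J]+\epsilon .
\]
\end{lemma}
\begin{proof}
Write $\E$ for $\E^\pi_W$. By \eqref{eq:w2}, $|\mu_j|\le\frac14(q_j+\epsilon/J)+11w(c_j)$. Therefore
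\[
\E[V_j^2-V_{j-1}^2\mid\Hc_{j-1}]=q_j+2V_{j-1}\mu_j\ge\frac{q_j}{2}-\frac{\epsilon}{2J}-22w(c_j).
\]
Summing over $i\le j\le\tau$ gives
\[
\E\Big[\sum_{j=i}^\tau q_j\Bigm|\Hc_{i-1}\Big]\le\E[2V_\tau^2+\epsilon+44S_\tau\mid\Hc_{i-1}]\le47 .
\]
Let $p=\E[1\wedge S_J]$. Both $\E S_\tau$ and $\Pr(\tau<J)$ are at most $p$. Since $V_J=F$, we have $\E V_\tau^2\le\E V_\tau\le\E F+p$. The case $i=1$ then gives $\E\sum_{j\le\tau}q_j\le2\E F+\epsilon+46p$. The two models share $P_1$, so
\[
\E^\pi_{W'}F=\E V_0=\E V_\tau-\E\sum_{j\le\tau}\mu_j
\le\E F+p+\tfrac14(2\E F+2\epsilon+46p)+11p .\qedhere
\]
\end{proof}

A potential argument now shows that, at the selected iterations, no policy has much left to explore.

\begin{lemma}[Exploration]\label{lem:explore}
With probability at least $1-3\delta/10$, the following hold. The set $\Cc$ contains $W^*$ and has a width $w$ with $\max_{\pi\in\Pi}\E^\pi_{W^*}[1\wedge S_J]\lesssim\epsilon$. At the selected design iteration $t$, we have $\max_{\pi\in\Pi}\E^\pi_{W^*}G_t\lesssim\epsilon$.
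\end{lemma}
\begin{proof}
Consider either stage, and let $a_t=\operatorname{tr}(\Lambda_t^{-1}A_t)\le1$. Since $\Lambda_{t+1}\succeq\gamma(\Lambda_t+A_t)$,
\[
\log\det\Lambda_{t+1}-\log\det\Lambda_t\ge\log(1+a_t)-D/n\ge a_t/2-D/n .
\]
Also $\log\det\Lambda_{T+1}\le D\log B\le DT/n$. Hence $\sum_{t\le T}a_t\le4DT/n=4T\epsilon^2/\alpha^2$.

By Lemma~\ref{lem:data} and \eqref{eq:score}, the score realized in episode $t$ is at most $\alpha\sqrt{a_t}+\beta^2a_t$. By Cauchy--Schwarz and $\alpha^2\ge\epsilon\beta^2$, the realized scores sum to at most $6T\epsilon$. Apply (C) with $a=L$, noting that $L\le T\epsilon$. With probability $1-\delta/10$, we get $\sum_t\E^{\pi_t}_*G_t\le14T\epsilon$. By \eqref{eq:couple}, some iteration $t'$ then satisfies
\begin{equation}\label{eq:some}
\E^{\pi_{t'}}_{W^*}G_{t'}\le15\epsilon .
\end{equation}

Assume this for both stages, together with the event of Lemma~\ref{lem:valid}. In each stage we apply Lemma~\ref{lem:change} with $W=W^*$, $W'=W_{t'}$, $\pi=\pi_{t'}$ and $F=G_{t'}$.

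In the coarse stage we use the width $\beta^2u_{t'}$, for which $1\wedge S_J\le G_{t'}$. Then \eqref{eq:some} gives $\omega_{t'}\lesssim\epsilon$. The selected iteration $t$ has $\omega_t\le\omega_{t'}$ and $W^*\in\W_t=\Cc$. So $\E^\pi_{W^*}G_t\le\omega_t\lesssim\epsilon$ for all $\pi\in\Pi$. This proves the claims about $\Cc$, with $w=\beta^2u_t$.

In the design stage we use this width $w$ of $\Cc$. The bound just proved and \eqref{eq:some} again give $\omega_{t'}\lesssim\epsilon$. The claim about the selected iteration follows in the same way.
\end{proof}

From now on, all parameters refer to the design stage. Let $\bar A_i$ be the mean of the matrix that experiment $i$ records in $M^*$. It is a function of $(\pi_i,\Lambda_i,\Cc)$. Put $\bar\Lambda_t=I+\sum_{i<t}\gamma^{t-i}\bar A_i$, so that $I\preceq\bar\Lambda_t\preceq BI$. By the definition of $\Lambda_t$ and Lemma~\ref{lem:data},
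\begin{equation}\label{eq:mono}
\gamma^{t-i}\Lambda_i\preceq\Lambda_t,\qquad
\gamma^{t-i}A_i\preceq\beta^{-2}\Lambda_t,\qquad
\gamma^{t-i}A'_i\preceq\beta^{-2}\Lambda_t\qquad(i<t).
\end{equation}
The next lemma says that a replay is, in expectation, almost as informative as the original run.

\begin{lemma}[Expected Gram matrix]\label{lem:gram}
With probability at least $1-\delta/10$, we have $\Lambda_t\preceq3\bar\Lambda_t$ for all $t\le T$.
\end{lemma}
\begin{proof}
Fix $t$, a block, a point $z$ in a $1/(4B)$-net of the unit sphere of that block, and a power of two $R\in[1,2B]$. Apply (C) to $Y_i=1\wedge(\beta^2\gamma^{t-i}z^\top A_iz/R)$ for $i<t$, with $a=\beta^2/8$. By a union bound, with probability $1-\delta/10$ we have for all these choices
\[
\frac{R}{\beta^2}\sum_{i<t}Y_i\le2\big(\|z\|^2_{\bar\Lambda_t}-1\big)+\frac R8 .
\]
Take $R$ with $R/2\le\|z\|^2_{\Lambda_t}\le R$. By \eqref{eq:mono} no $Y_i$ is truncated, so the left side equals $\|z\|^2_{\Lambda_t}-1$. Thus $2\|z\|^2_{\bar\Lambda_t}-\frac34\|z\|^2_{\Lambda_t}\ge1$ on the net. This quadratic form is $4B$-Lipschitz on the unit sphere, so it is nonnegative on the whole block. Both matrices are block diagonal, and the claim follows.
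\end{proof}

The rank-one structure enters in the following lemma, which replaces the multiplier $\beta$ by $\alpha$.

\begin{lemma}[Replay]\label{lem:replay}
Condition on the first two stages. Let $t$ be the selected design iteration and $\bar\Lambda=\bar\Lambda_t$. Suppose that $W^*\in\Cc$ and $\Lambda\preceq3\bar\Lambda$. Then, with probability at least $1-3\delta/10$,
\[
|\ip{\widehat W-W^*}{z}|\lesssim\alpha\|z\|_{\Lambda^{-1}}\qquad\text{for all }z\in\mathcal Z .
\]
\end{lemma}
\begin{proof}
Since $W^*\in\Cc$, the choice of $\widehat W$ and the triangle inequality reduce the claim to the same bound for $\widetilde W$. Since $\bar\Lambda^{-1}\preceq3\Lambda^{-1}$, it is enough to prove that bound with $\|z\|_{\bar\Lambda^{-1}}$ on the right. We have
\begin{equation}\label{eq:ridge}
\widetilde W-W^*=(\Lambda')^{-1}(\zeta+\eta-W^*),\qquad
\zeta=\sum\nolimits^{(t)}x'_{ij}\xi'_{ij},\qquad
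\eta=\sum\nolimits^{(t)}x'_{ij}e'_{ij}.
\end{equation}

\emph{Step 1: the Gram matrix.} The matrices $Z_i=\gamma^{t-i}\bar\Lambda^{-1/2}A_i'\bar\Lambda^{-1/2}$ are independent. By \eqref{eq:mono}, $0\preceq Z_i\preceq3\beta^{-2}I$, and $\sum\E Z_i\preceq I$. Let $Z=\bar\Lambda^{-1/2}\Lambda'\bar\Lambda^{-1/2}$, so that $Z-I=\sum(Z_i-\E Z_i)$. Apply (M) with $R=v=3\beta^{-2}$. Except with probability $2De^{-L}\le\delta/10$,
\begin{equation}\label{eq:gram}
\|Z-I\|\le\sqrt{8L}/\beta\le1/2,\qquad\text{and hence}\qquad\|Z^{-1}-I\|\le2\sqrt{8L}/\beta .
\end{equation}

\emph{Step 2: the noise, with a fixed matrix.} Fix $z$ with $\|z\|_{\bar\Lambda^{-1}}=1$. Under our conditioning $\bar\Lambda$ is deterministic, so $z^\top\bar\Lambda^{-1}\zeta$ is a sum of martingale differences. By \eqref{eq:mono} and Lemma~\ref{lem:data}(a), each is at most
\[
\gamma^{t-i}\|x'_{ij}\|_{\bar\Lambda^{-1}}|\xi'_{ij}|\le\sqrt3\,\|x'_{ij}\|_{\Lambda_i^{-1}}|\xi'_{ij}|\le4/\beta
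\]
in absolute value. Their conditional variances sum to at most $z^\top\bar\Lambda^{-1}\Lambda'\bar\Lambda^{-1}z$, which is at most $3/2$ under \eqref{eq:gram}. By (F) and rescaling, for every fixed $z$ and $k>0$ there is an event of probability at most $2e^{-k}$ outside which \eqref{eq:gram} implies
\begin{equation}\label{eq:direction}
|z^\top\bar\Lambda^{-1}\zeta|\lesssim\big(\sqrt k+k/\beta\big)\|z\|_{\bar\Lambda^{-1}} .
\end{equation}
We use this in two union bounds, each with failure probability $\delta/10$.

First, take a $1/2$-net of the unit sphere of each block in the norm $\|\cdot\|_{\bar\Lambda^{-1}}$. Here $k=O(bKL)$ suffices, and we get
\begin{equation}\label{eq:full}
\|\zeta_\Ec\|_{\bar\Lambda^{-1}}\lesssim\beta\qquad\text{for every block }\Ec .
\end{equation}

Second, each $z\in\mathcal Z$ with $\|z\|_2=1$ is the outer product of a unit vector in $\R^K$ and a unit vector supported on one group. Take $B^{-2}$-nets of these two spheres for every group, and apply \eqref{eq:direction} to all outer products of net points. Here $k=O((b+K)L)$ suffices, so $\sqrt k+k/\beta\lesssim\alpha$. Every such $z$ is within $2B^{-2}$ of one of these products. Also $\|z\|_{\bar\Lambda^{-1}}\ge B^{-1/2}$, and $\|\bar\Lambda^{-1}\zeta\|_2\le2B$ by Lemma~\ref{lem:data}(b). The bound therefore extends from the net:
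\begin{equation}\label{eq:rankone}
|z^\top\bar\Lambda^{-1}\zeta|\lesssim\alpha\|z\|_{\bar\Lambda^{-1}}\qquad\text{for all }z\in\mathcal Z .
\end{equation}

\emph{Step 3: the three terms of \eqref{eq:ridge}.} Let $z\in\mathcal Z$ lie in the block $\Ec$. By block diagonality, \eqref{eq:gram}, \eqref{eq:full} and \eqref{eq:rankone},
\[
|z^\top(\Lambda')^{-1}\zeta|\le|z^\top\bar\Lambda^{-1}\zeta|+\|Z^{-1}-I\|\,\|z\|_{\bar\Lambda^{-1}}\|\zeta_\Ec\|_{\bar\Lambda^{-1}}
\lesssim(\alpha+\sqrt L)\|z\|_{\bar\Lambda^{-1}} .
\]
By Cauchy--Schwarz and Lemma~\ref{lem:data}(b) with $\kappa=1$, we have $|z^\top(\Lambda')^{-1}\eta|\le\alpha\|z\|_{(\Lambda')^{-1}}$. Since $\|W^*_\Ec\|_2\le\sqrt b$, we have $|z^\top(\Lambda')^{-1}W^*|\le\sqrt b\,\|z\|_{(\Lambda')^{-1}}$. To finish, use $\Lambda'\succeq\bar\Lambda/2$ and $\max\{L,b\}\le\alpha^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

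\begin{proof}
Each stage uses at most $T$ episodes, where $T$ is the value for the design stage. We have
\[
n=\Big(\frac{dK(b+K)}{\epsilon^2}+\frac{C_0\,bdK^2}{\epsilon}\Big)L,\qquad\log B\lesssim\log\frac{dKHL}{\epsilon},
\]
which gives the stated number of episodes. With probability at least $1-\delta$, the conclusions of Lemmas~\ref{lem:explore}, \ref{lem:gram} and~\ref{lem:replay} all hold. We fix such an outcome of the algorithm.

Fix $\pi\in\Pi$ and $F$, and write $\E$ for $\E^\pi_{W^*}$. Use the notation \eqref{eq:mart} with $W=W^*$, $W'=\widehat W$ and the width $w$ of $\Cc$. Let $u_j=u_t(c_j)$, $U_j$ and $G=G_t$ refer to the selected design iteration. By \eqref{eq:w1},
\[
m_t(c_j,g_j)\le m_j:=2q_j+2/J+8w(c_j).
\]
Since $Q^{\widehat W}_{c_j}g_j=0$, we have $\mu_j=\ip{W^*-\widehat W}{x(c_j,g_j)}$. Lemma~\ref{lem:replay} is uniform over $\mathcal Z$, so it applies even though $g_j$ depends on $\widehat W$. With Lemma~\ref{lem:data}(c) and $\alpha\le\beta$, it gives
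\[
|\mu_j|\lesssim\alpha\sqrt{u_jm_j}+\beta^2u_j .
\]

Let $\nu$ be the largest $j\in\{0,\dots,\tau\}$ with $\alpha\sqrt{U_j}+\beta^2U_j\le1$. The event $\{j\le\nu\}$ is determined by $\Hc_{j-1}$, and
\begin{equation}\label{eq:stop}
\alpha\sqrt{U_\nu}+\beta^2U_\nu\le G,\qquad\mathbf 1\{\nu<J\}\le G+(1\wedge S_J).
\end{equation}
Since $\E F-\E^\pi_{\widehat W}F=\E[V_J-V_\nu]+\E\sum_{j\le\nu}\mu_j$, we obtain
\begin{equation}\label{eq:error}
|\E F-\E^\pi_{\widehat W}F|\lesssim\Pr(\nu<J)+\beta^2\,\E U_\nu+\alpha\,\E\sum_{j\le\nu}\sqrt{u_jm_j}.
\end{equation}

We bound the last sum by Garsia's argument. Terms with $U_j=0$ vanish, and the others satisfy
\[
2\sqrt{u_jm_j}\le u_j/\sqrt{U_j}+\sqrt{U_j}\,m_j .
\]
The first terms on the right sum to at most $2\sqrt{U_\nu}$. For the second terms, Lemma~\ref{lem:change} gives $\E[\sum_{j=i}^\nu m_j\mid\Hc_{i-1}]\le2\cdot47+2+8=104$. Both $U_i$ and $\{i\le\nu\}$ are determined by $\Hc_{i-1}$, so
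\[
\E\sum_{j\le\nu}\sqrt{U_j}\,m_j
=\E\sum_{i\le\nu}\big(\sqrt{U_i}-\sqrt{U_{i-1}}\big)\sum_{j=i}^\nu m_j
\le104\,\E\sqrt{U_\nu}.
\]
Hence $\E\sum_{j\le\nu}\sqrt{u_jm_j}\le53\,\E\sqrt{U_\nu}$. Inserting this in \eqref{eq:error}, and using \eqref{eq:stop} and Lemma~\ref{lem:explore}, gives
\[
|\E^\pi_{W^*}F-\E^\pi_{\widehat W}F|\lesssim\E G+\E[1\wedge S_J]\lesssim\epsilon .
\]
Together with \eqref{eq:couple}, this proves the theorem.
\end{proof}

\end{document}
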